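# A Logarithmic Recursion for the Subgradient Method: Stability and Complexity Beyond Weak Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex and coercive weakly convex objectives, the normalized subgradient method stays in a bounded set whose size is governed by the sum of the squared step lengths. We ask what becomes of this principle when no curvature bound is available, as for a general polynomial. We prove that every locally Lipschitz semialgebraic function $f$ has a potential $V(x)=\frac12\|x\|^2\log\|x\|+\mathcal O(\|x\|^2)$ that a subgradient step of size $\alpha$ and length $\beta$ changes by
$$-\alpha f\log|f|+\tfrac12\beta^2\log\beta+\mathcal O(\alpha|f|+\beta^2),$$
uniformly over all points and all steps. For short steps the second term is negative. As a result, if $f$ is coercive, the trajectory lies in asymptotically the same ball as in the convex case, and steps below a fixed length do not contribute to the radius. In particular, every vanishing sequence of step lengths gives bounded iterates from every initial point. We also obtain an $\mathcal O(1/\sqrt T)$ complexity bound whose exponent does not depend on $f$. Finally, the truncated subgradient method has bounded iterates for all bounded step sizes, and Polyak's method cannot tend to infinity if $f(x)/\sqrt{\|x\|}\to\infty$. The last condition is sharp.

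## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz and semialgebraic, with Clarke subdifferential $\partial f$. We study the minimization of $f$ by the normalized subgradient method ($\mathsf{SubGrad}$)
$$x^{k+1}=x^k-\alpha_kg^k,\qquad g^k\in\partial f(x^k),\qquad \alpha_k=\frac{\beta_k}{\|g^k\|}.\tag{1}$$
We call $\alpha_k$ the *step size* and $\beta_k>0$ the *step length*. If $g^k=0$, the method stays at $x^k$ from then on.

**The context and our question.** For convex $f$ with minimizer $x^*$ and minimum $f^*$, the analysis of Li, Zhao, Zhu and So [1] starts from the recursion
$$\tfrac12\|x^{k+1}-x^*\|^2\le\tfrac12\|x^k-x^*\|^2-\alpha_k\big(f(x^k)-f^*\big)+\tfrac12\beta_k^2.\tag{2}$$
However fast $f$ grows, this confines the trajectory to the ball
$$\|x^k-x^*\|^2\le\|x^0-x^*\|^2+\sum_{j<k}\beta_j^2.\tag{3}$$
Using the Moreau envelope, they also prove boundedness for coercive weakly convex $f$ when $\sum_k\beta_k^2<\infty$.

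Weak convexity is a global curvature bound, and it already fails for $f(s,t)=s^2+t^2+s^2t^2$. Far from the origin, a polynomial can have ridges and valleys that are much narrower than the current step. There, one step can increase $f$ by a huge amount, and the iterates need not follow the gradient flow. This leads to our question:

*Without any curvature bound, do the step lengths alone still confine the trajectory, and which of them contribute to the radius?*

### 1.1 A New Recursion and Its Consequences

Our main result is a two-sided counterpart of (2). It needs neither convexity nor coercivity. Throughout, $0\log0=0$.

**Theorem 1** (basic recursion). *Let $f$ be locally Lipschitz and semialgebraic. There are a continuous function $V:\mathbb R^d\to\mathbb R$ and a constant $C_0\ge1$ such that*
$$\big|V(x)-\tfrac12\|x\|^2\log\|x\|\big|\le C_0\|x\|^2\tag{4}$$
*and, for all $x\in\mathbb R^d$, $g\in\partial f(x)$ and $\alpha\ge0$, with $\beta=\alpha\|g\|$,*
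$$\Big|V(x-\alpha g)-V(x)+\alpha f(x)\log|f(x)|-\tfrac12\beta^2\log\beta\Big|\le C_0\big(\alpha|f(x)|+\beta^2\big).\tag{5}$$

Each term of (2) thus acquires a logarithm. The logarithm changes the sign of the discretization error for short steps, which answers our question.

**Theorem 2** (stability of $\mathsf{SubGrad}$). *Let $f$ be locally Lipschitz, semialgebraic and coercive. There is a $\bar\beta>0$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, such that for every initial point and all step lengths,*
$$\|x^k\|^2\le(1+\varepsilon)\Big(\|x^0\|^2+\sum_{j<k:\ \beta_j>\bar\beta}\beta_j^2\Big)+C_\varepsilon,\qquad\forall k\ge0.\tag{6}$$
*In particular, the trajectory is bounded whenever $\limsup_k\beta_k<\bar\beta$.*

The threshold $\bar\beta$ does not depend on $x^0$. The same is true of the constants in our complexity bound.

**Theorem 3** (complexity of $\mathsf{SubGrad}$). *Let $f$ be as in Theorem 2. Suppose that $f$ has no critical value in $(f_-,f_+]$, where $-\infty<f_-<f_+\le\infty$. There are $\beta_*\in(0,1)$ and $C>0$ such that, if $f(x^0)\le f_+$ and $\beta_k\equiv\beta\le\beta_*$, then*
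$$\min_{0\le k\le T}f(x^k)-f_-\le C\beta\qquad\text{for all}\quad T\ge C\,\frac{(1+\|x^0\|^2)\log(2+\|x^0\|)}{\beta^2\log(1/\beta)}.$$

With the rule $\beta=c/\sqrt{T+1}$ of [1], the gap is $\mathcal O(1/\sqrt T)$ as $T\to\infty$. One can always take $f_+=\infty$ and let $f_-$ be the largest critical value. One can take $f_-=\min f$ whenever $f(x^0)$ lies below all other critical values.

**Diminishing step lengths and variants.** Section 4 proves convergence to the critical set for all vanishing nonsummable step lengths, with no boundedness assumption. It also shows that Theorem 2 needs both the threshold and the semialgebraic assumption. Section 5 shows that truncation removes the threshold, and determines the critical growth rate $\sqrt{\|x\|}$ for Polyak's method. That result depends on the exact coefficients in (5).

**Our idea.** Substituting $t\mapsto t^{1+\tau}$ in positive variables changes every monomial $m$ at the rate $m\log m$ at $\tau=0$. By resolution of singularities, semialgebraic quantities are monomials up to bounded factors. This yields a vector field along which values of $f$ and distances between points all obey approximately the same law. We then use a Lipschitz stratification to replace this field by a gradient. Integrating the gradient along one step gives (5).

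### 1.2 Prior Arts

In the convex case, boundedness under normalized steps goes back to Shor [2] and Alber, Iusem and Solodov [3]. The weakly convex case is treated in [1]. Stability of clipped and truncated methods was studied by Mai and Johansson [4] and by Asi and Duchi [5], under convexity or weak convexity assumptions.

For semialgebraic objectives, the differential inclusion approach [6, 7] takes bounded iterates as a hypothesis. In [7, Section 6.1], boundedness is enforced through a constraint or a dominating regularizer. The recent convergence results of Lai and Song [8] and of Chzhen and Schechtman [9] also concern bounded sequences. The closest stability result is due to Josz and Lai [10]; see also [11]. They show that, for a coercive tame function and a given bounded set of initial points, sufficiently small steps give bounded iterates. Their threshold depends on that set. It therefore does not cover an arbitrary vanishing sequence, whose iterates might move outward faster than the steps shrink. To our knowledge, Theorem 2 is new even for polynomials.

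Josz [12] studies Lyapunov functions that decrease along normalized steps because they are concave in the step direction, and constructs them for specific objectives. Our $V$ is a global function of this kind. On the geometric side, we use the Lipschitz stratifications of Mostowski [13] and Parusiński [14], which were applied to subgradient sequences in [8]. Modifying a function stratum by stratum so that its gradient becomes tangent to the strata is an idea found in Drusvyatskiy and Larsson [15]. The logarithmic field and the estimate (5) are the new ingredients.

### 1.3 Basic Notions in Semialgebraic Optimization

A point $x$ is *critical* if $0\in\partial f(x)$. We write "subanalytic" for "globally subanalytic". This class contains the semialgebraic sets, and we use its standard properties, such as cell decomposition and polynomial growth, as given in [16].

**Fact 1** ([17] and [7, Theorem 5.8]). *Let $f$ be locally Lipschitz and semialgebraic.*

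*(a) $\mathbb R^d$ is a finite union of semialgebraic $C^1$ manifolds $M$ such that $f|_M$ is $C^1$ and $\langle g,v\rangle=D(f|_M)(x)v$ for all $x\in M$, $g\in\partial f(x)$ and $v\in T_xM$.*

*(b) $f$ has finitely many critical values.*

*(c) If $\gamma$ is absolutely continuous, then for almost every $t$ we have $(f\circ\gamma)'(t)=\langle g,\gamma'(t)\rangle$ for all $g\in\partial f(\gamma(t))$.*

A *stratification* of a closed set $X$ is a chain of closed subanalytic sets $\emptyset=X^{-1}\subseteq X^0\subseteq\dots\subseteq X^m=X$ in which each $X^l\setminus X^{l-1}$ is empty or an $l$-dimensional $C^2$ submanifold. The connected components of these manifolds are the *strata*. The stratification is *compatible* with a set if each stratum is contained in that set or disjoint from it. We write $T_x$ for the tangent space at $x$ of the stratum through $x$. A vector field $Y$ is *tangent* if $Y(x)\in T_x$ wherever it is defined.

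**Fact 2** (Lipschitz stratification; [14, Section 1], [18, Section 2]). *Given a compact subanalytic set $X$ and finitely many subanalytic sets, there are a compatible stratification of $X$ and a constant $C$ with the following property. If $K$ is compact and $X^{l-1}\subseteq K\subseteq X^l$, then every tangent field on $K$ that is $\ell$-Lipschitz and bounded by $\ell$ extends to a $C\ell$-Lipschitz tangent field on $X^l$.*

**Fact 3** (Hironaka's uniformization; [19, Theorem 0.1 and Corollary 4.9]). *Given a compact subanalytic set $X$ and finitely many linear forms $h$, there are finitely many analytic maps $\phi:[-1,1]^s\to X$ such that the images of the open cubes cover $X$. Each $h\circ\phi$ is either identically zero or a monomial times an analytic function with no zero on the closed cube.*

## 2 Proof of the Basic Recursion

We first work in $\mathbb R^N$ with a given finite family of subanalytic sets. In this section, the constants $C$ and those hidden in $\mathcal O(\cdot)$ never depend on the points or vectors under consideration. Put
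$$\omega(x)=\sqrt{1+\|x\|^2},\qquad \lambda(w)=w\log\|w\|,\qquad \Psi(w)=\tfrac12\|w\|^2\log\|w\|-\tfrac14\|w\|^2.$$
Then $\Psi$ is $C^1$ and $\nabla\Psi=\lambda$.

### 2.1 A Stratification with Global Bounds

**Lemma 1.** *There is a stratification $Z^0\subseteq\dots\subseteq Z^N=\mathbb R^N$, compatible with the given sets, such that $0\in Z^0$ and the following hold.*

*(a) After a permutation of coordinates, each stratum of dimension $1\le l<N$ is the graph of a $C^1$ map with bounded derivative over an open subset of $\mathbb R^l$.*

*(b) If $p$ lies in a stratum of dimension $l\ge1$ and $e\in T_p$, there is a tangent field $Y$ on $\mathbb R^N$ with $Y(p)=e$ and Lipschitz constant at most $C\|e\|/\operatorname{dist}(p,Z^{l-1})$.*

*Proof.* A subanalytic set of dimension at most $l$ is a finite union of graphs as in (a) and a set of dimension less than $l$. Indeed, sort the points of its smooth $l$-dimensional part by the coordinate $l$-plane onto which the tangent space projects with the largest Jacobian, and apply cell decomposition to each piece.

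Let $\Phi(x)=(2x,\|x\|^2-1)/\omega(x)^2$ be the inverse stereographic projection. Denote the unit sphere of $\mathbb R^{N+1}$ by $X^N$ and its north pole by $\infty$. Then
$$\|\Phi(x)-\Phi(y)\|=\frac{2\|x-y\|}{\omega(x)\omega(y)},\qquad\|\Phi(x)-\infty\|=\frac2{\omega(x)}.\tag{7}$$
For $l=N,\dots,1$, use Fact 2 to choose a stratification $\mathcal S_l$ of $X^l$ compatible with $\{\infty\}$, $\{\Phi(0)\}$ and the images of the given sets. If $l<N$, also require compatibility with the strata of $\mathcal S_{l+1}$ and with the images of the pieces of a graph decomposition of $\Phi^{-1}(X^l)$. Let $X^{l-1}$ be the union of the strata of $\mathcal S_l$ of dimension less than $l$. The sets $Z^l=\Phi^{-1}(X^l)$ form a compatible stratification satisfying (a).

For (b), let $\rho=\operatorname{dist}(p,Z^{l-1})\le\|p\|$ and $\ell=\|e\|/\rho$. By (7) and $\omega(z)\le\omega(p)+\|z-p\|$, the distance from $\Phi(p)$ to $X^{l-1}$ is at least $\rho/\omega(p)^2$. Hence the field equal to $0$ on $X^{l-1}$ and to $D\Phi(p)e$ at $\Phi(p)$ is $2\ell$-Lipschitz.

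Extend it successively to $X^l,\dots,X^N$ using $\mathcal S_l,\dots,\mathcal S_N$. Fact 2 applies at each stage, because a field tangent to $\mathcal S_j$ is tangent to $\mathcal S_{j+1}$, and a field vanishing at $\infty$ is bounded by twice its Lipschitz constant. We obtain a $C\ell$-Lipschitz field $\widetilde Y$ on the sphere. Its pullback
$$Y(x)=\tfrac14\omega(x)^4D\Phi(x)^{\top}\widetilde Y(\Phi(x))$$
is tangent and satisfies $Y(p)=e$. The entries of $\omega^4D\Phi$ are polynomials of degree at most two. By (7), $\widetilde Y\circ\Phi$ has norm at most $C\ell/\omega$ and local Lipschitz constant at most $C\ell/\omega^2$. The product rule shows that $Y$ is $C\ell$-Lipschitz. ∎

Fix this stratification. We write $\mathcal K_x(s)$ for any vector of the form $Y(x)+e$, where $Y$ is a $C$-Lipschitz tangent field on $\mathbb R^N$ and $\|e\|\le Cs$. This notation is used like $\mathcal O(\cdot)$ and obeys three rules.

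- **(R1)** A vector that is $\mathcal K_x(s)$ is also $\mathcal K_y(s+\|x-y\|)$.
- **(R2)** If $\nu\perp T_x$, then $\langle\mathcal K_x(s),\nu\rangle=\mathcal O(s\|\nu\|)$.
- **(R3)** If $x$ lies in a stratum of dimension $l\ge1$ and $v\in T_x$ is $\mathcal K_x(\operatorname{dist}(x,Z^{l-1}))$, then $v=\mathcal K_x(0)$.

The first two are immediate. For the third, apply Lemma 1(b) to $e=v-Y(x)\in T_x$.

### 2.2 A Logarithmic Vector Field

**Lemma 2.** *Fix $q\ge1$. Every tuple $x_1,\dots,x_q\in\mathbb R^N$ has a* lift, *meaning vectors $v_i\in T_{x_i}$ such that*
$$v_i-v_j=\lambda(x_i-x_j)+\mathcal O(\|x_i-x_j\|)\qquad\text{for all }i,j.$$

*Proof.* The point $z=(x_1,\dots,x_q)$ lies in one of finitely many products of strata, say $M$. Let $h$ range over the coordinates of the differences $x_i-x_j$, viewed as linear forms in $z$. Put $\iota(z)=(1,z)/\omega(z)$. Apply Fact 3 to the closure of $\iota(M)$ and to the forms $(y_0,y)\mapsto y_0$ and $(y_0,y)\mapsto h(y)$.

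Choose one of the resulting maps $\phi=(\phi_0,\phi_1)$ and a point $t\in(-1,1)^s$ with $\phi(t)=\iota(z)$. Near $t$, the analytic map $\phi_1/\phi_0$ takes values in $\overline M$, and hence in $M$, because $M$ is locally closed.

Let $J=\{j:t_j\ne0\}$. Set $t_j(\tau)=t_j|t_j|^\tau$ for $j\in J$ and $t_j(\tau)=0$ otherwise. Define $z(\tau)=(\phi_1/\phi_0)(t(\tau))$ for $\tau$ near $0$, and let $v=z'(0)\in T_zM$. For each $h$, either $h(z(\tau))$ vanishes identically or
$$h(z(\tau))=U(t(\tau))\prod_{j\in J}t_j(\tau)^{b_j}.$$
Here $b_j\in\mathbb Z$, and $U$ belongs to a finite list of analytic functions with no zero on the closed cube. Since $|t_j'(0)|\le1$, the second case gives
$$\frac{h(v)}{h(z)}=\sum_{j\in J}b_j\log|t_j|+\mathcal O(1)=\log|h(z)|+\mathcal O(1).$$
In both cases, $h(v)=h(z)\log|h(z)|+\mathcal O(|h(z)|)$. Finally, each coordinate $w_m$ of a vector $w$ satisfies $w_m\log|w_m|=w_m\log\|w\|+\mathcal O(\|w\|)$. ∎

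A lift depends on the whole tuple. The next lemma removes this dependence.

**Lemma 3.** *There is a tangent field $E$ on $\mathbb R^N$, not necessarily continuous, such that*
$$E(y)=E(x)+\lambda(y-x)+\mathcal K_x(\|y-x\|)\qquad\text{for all }x,y.\tag{8}$$

*Proof.* For each $x$, fix a chain $p_N=x,p_{N-1},\dots,p_0$, where $p_{l-1}$ is a point of $Z^{l-1}$ nearest to $p_l$. Fix a lift $(v_l)$ of this chain and set $E(x)=v_N$.

Let $(v_l')$ be another lift of the same chain, and put $e_l=v_l-v_l'\in T_{p_l}$. Then $e_0=0$ and $e_l-e_{l-1}=\mathcal O(\|p_l-p_{l-1}\|)$. We show by induction that $e_l=\mathcal K_{p_l}(0)$. If $p_l=p_{l-1}$, then $e_l=e_{l-1}$. Otherwise, $p_l$ lies in a stratum of dimension $l$. In that case (R1) gives $e_l=\mathcal K_{p_l}(\operatorname{dist}(p_l,Z^{l-1}))$, and (R3) applies. Hence $v_N'=E(x)+\mathcal K_x(0)$.

Now apply Lemma 2 to the concatenation of the chains of $x$ and $y$. The vectors it assigns to $x$ and $y$ are $E(x)+\mathcal K_x(0)$ and $E(y)+\mathcal K_y(0)$, and they differ by $\lambda(y-x)+\mathcal O(\|y-x\|)$. Rule (R1) gives (8). ∎

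### 2.3 From the Field to a Potential

Let $S$ be a stratum of dimension $l<N$. Let $Z\supseteq Z^{l-1}$ be a nonempty closed set disjoint from $S$, and put $\rho=\operatorname{dist}(\cdot,Z)$. Note that $\overline S\setminus S\subseteq Z$.

For $p\in S$ and $\nu\perp T_p$, let $A_\nu:T_p\to T_p$ be the shape operator. It is symmetric and linear in $\nu$, and it satisfies
$$\langle A_\nu v,q'(0)\rangle=-\tfrac{d}{ds}\langle v,\nu(s)\rangle\big|_{s=0}$$
for every $C^2$ curve $q(s)$ in $S$ with $q(0)=p$ and every $C^1$ normal field $\nu(s)$ along it with $\nu(0)=\nu$. Let $P_p$ denote the orthogonal projection onto $T_p$.

**Lemma 4.** *(a) If $v=\mathcal K_p(0)$ or $v=E(p)$, then $\|A_\nu v\|\le C\|\nu\|$. Moreover, $\|A_\nu\|\le C\|\nu\|/\rho(p)$.*

*(b) For some $c\in(0,\frac12)$, each point $x$ of the open set $\mathcal U=\{x:\operatorname{dist}(x,S)<c\rho(x)\}$ has a unique nearest point $p=\pi(x)$ in $S$. The map $\pi$ is $C^1$. With $\nu=x-p$, we have $\|A_\nu\|\le\frac12$ and $D\pi(x)=(I-A_\nu)^{-1}P_p$.*

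*Proof.* The case $l=0$ is trivial, so let $l\ge1$.

(a) Take $\|\nu\|=\|q'(0)\|=1$. If $v=\mathcal K_p(0)$, then (R1) and (R2) give $|\langle v,\nu(s)\rangle|\le C|s|$ for small $s$. If $v=E(p)$, then (8) and (R2) give
$$\langle v,\nu(s)\rangle=\langle p-q(s),\nu(s)\rangle\log\|p-q(s)\|+\mathcal O(|s|).$$
The inner product on the right vanishes to second order at $s=0$, so the first term is $o(|s|)$. Differentiating at $0$ proves the first bound. By (R3), every tangent vector of length $\rho(p)$ is $\mathcal K_p(0)$, which proves the second.

(b) The points of $\overline S$ nearest to $x\in\mathcal U$ avoid $Z$, so they lie in $S$. Let $p,q$ be two of them, so that $\|p-q\|\le2c\rho(x)$. Write $S$ as a graph using Lemma 1(a). Starting at $p$, follow the curve in $S$ above the segment joining the base points of $p$ and $q$.

As long as it is defined, this curve has length at most $C\|p-q\|$. For small $c$, it therefore stays within distance $\rho(x)/2$ of $x$ and cannot reach $\overline S\setminus S$. Hence it is defined above the whole segment and ends at $q$. By (a), the tangent space turns by at most $C\|p-q\|/\rho(x)$ along it. Since $x-p\perp T_p$ and $\|x-p\|=\|x-q\|$,
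$$\|p-q\|^2=2\langle x-p,q-p\rangle\le Cc\|p-q\|^2.$$
Thus $p=q$ for small $c$, and uniqueness makes $\pi$ continuous. Decreasing $c$ gives $\|A_\nu\|\le\frac12$. The remaining claims follow from the inverse function theorem applied to $(p,\nu)\mapsto p+\nu$ on the normal bundle. ∎

**Lemma 5.** *There is a continuous $V:\mathbb R^N\to\mathbb R$ with $V(x)=\Psi(x)+\mathcal O(\|x\|^2)$ that is $C^1$ outside $Z^{N-1}$ and satisfies $\nabla V(x)=E(x)+\mathcal K_x(0)$ there.*

*Proof.* We enlarge a closed set $Z$ from $\{0\}$ to $Z^{N-1}$, adding one stratum at a time in order of dimension. We maintain a continuous function $V=\Psi+\mathcal O(\|\cdot\|^2)$ that is $C^1$ outside $Z$ and satisfies
$$\nabla V(x)=E(x)+\mathcal K_x(\operatorname{dist}(x,Z)),\qquad x\notin Z.\tag{9}$$
For $Z=\{0\}$, take $V=\Psi$ and use (8) with $E(0)=0$. Once $Z=Z^{N-1}$, rule (R3) turns (9) into the desired conclusion.

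Let $S$ be the next stratum. For $x\in\mathcal U$, write $p=\pi(x)$ and $\nu=x-p$, and define
$$W(x)=V(p)+\Psi(\nu).$$

*Step 1: comparing values.* On the segment from $p$ to $x$, the function $\rho$ is comparable to $\rho(x)$. Hence (8), (9) and (R1) give
$$\nabla V(p+t\nu)=E(p)+\lambda(t\nu)+\mathcal K_p(\rho(x)),\qquad 0\le t\le1.$$
Take the inner product with $\nu$, use (R2), and integrate in $t$. This gives
$$V(x)-W(x)=\mathcal O(\rho(x)\|\nu\|)=\mathcal O(\rho(x)^2).\tag{10}$$

*Step 2: the gradient of $W$.* Put $v=P_p\nabla V(p)$. By (9), the tangent vector $v-E(p)$ is $\mathcal K_p(\rho(p))$. It is therefore $\mathcal K_p(0)$, by (R3) if $\dim S\ge1$ and trivially otherwise. Lemma 4(a) now gives $\|A_\nu v\|\le C\|\nu\|$. Since $\lambda(\nu)$ is orthogonal to the range of $D\pi(x)$,
$$\nabla W(x)=(I-A_\nu)^{-1}v+\lambda(\nu)=v+\lambda(\nu)+\mathcal O(\|\nu\|).$$
Combining this with (8) and (R1), we obtain
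$$\nabla W(x)=E(x)+\mathcal K_x(\|\nu\|).\tag{11}$$

*Step 3: gluing.* Let $\tilde\rho$ be a regularized distance to $Z$. It is smooth outside $Z$, is comparable to $\rho$, and has bounded gradient [20, Chapter VI]. A smooth cutoff of $\|\nu\|^2/\tilde\rho^2$ gives a $C^1$ function $\chi:\mathbb R^N\setminus Z\to[0,1]$ with $\|\nabla\chi\|\le C/\rho$ and, for some $c'\in(0,c/2)$,
$$\chi=1\ \text{ where }\operatorname{dist}(\cdot,S)<c'\rho,\qquad \chi=0\ \text{ where }\operatorname{dist}(\cdot,S)\ge c\rho/2.$$
Set $\widehat V=V+\chi(W-V)$ on $\mathcal U$ and $\widehat V=V$ elsewhere. This function is $C^1$ outside $Z$. By (10) and $\rho(x)\le\|x\|$, it is continuous everywhere and equals $\Psi+\mathcal O(\|\cdot\|^2)$.

It remains to check (9) for $\widehat V$ and $Z\cup S$. Where $\operatorname{dist}(x,S)<c'\rho(x)$, we have $\widehat V=W$ and $\operatorname{dist}(x,Z\cup S)=\|\nu\|$, so (11) applies. Elsewhere, $\operatorname{dist}(x,Z\cup S)\ge c'\rho(x)$, and (9)–(11) give
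$$\nabla\widehat V=\chi\nabla W+(1-\chi)\nabla V+(W-V)\nabla\chi=E(x)+\mathcal K_x(\rho(x)).$$
There are finitely many strata, so the induction terminates. ∎

Let $\sigma(x,w)$ be the supremum of $|\langle Y(x),w\rangle|$ over all $1$-Lipschitz tangent fields $Y$. It is a seminorm in $w$, and it is finite because $Y(0)=0$.

**Lemma 6.** *For all $x,w\in\mathbb R^N$,*
$$V(x+w)=V(x)+\langle E(x),w\rangle+\Psi(w)+\mathcal O\big(\sigma(x,w)+\|w\|^2\big).$$

*Proof.* Let $w\ne0$. By Fubini's theorem, for almost every $z$ the segment from $x+z$ to $x+z+w$ meets $Z^{N-1}$ in a set of length zero. That set is subanalytic, hence finite. At all other points of the segment, Lemma 5, (8) and (R1) give
$$\nabla V(x+z+tw)=E(x)+\lambda(z+tw)+\mathcal K_x(\|z\|+\|w\|).$$
Take the inner product with $w$, integrate over $t\in[0,1]$, and let $z\to0$. ∎

### 2.4 Proof of Theorem 1

Take $N=d+1$ and identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$. Put $u_0=\omega^{-2m}$ and $u_1=fu_0$. For $g\in\partial f(x)$, put
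$$g_0=\nabla u_0(x),\qquad g_1=u_0(x)g+f(x)g_0.$$
Both $f$ and its subgradients grow at most polynomially. We can therefore choose the integer $m$ so that $g_0$ and $g_1$ are bounded uniformly in $x$ and $g$.

Apply the preceding construction to the hyperplane $\mathbb R^d\times\{0\}$ and to the graphs of $u_0$ and $u_1$ over the manifolds of Fact 1(a). The restriction of $V$ to $\mathbb R^d$ satisfies (4).

Fix $x\in\mathbb R^d$ and $g\in\partial f(x)$. For $i=0,1$, write $u_i=u_i(x)$ and $y_i=(x,u_i)$. By Fact 1(a) and compatibility, the bounded vector $n_i=(g_i,-1)$ is orthogonal to $T_{y_i}$. Also, every vector in $T_x$ has last coordinate zero. By (8),
$$E(x)=E(y_i)+(0,-u_i\log|u_i|)+\mathcal K_{y_i}(|u_i|).$$
Taking the inner product with $n_i$ gives
$$\langle E(x),g_i\rangle=u_i\log|u_i|+\mathcal O(|u_i|).$$
Likewise, every $1$-Lipschitz tangent field $Y$ satisfies
$$|\langle Y(x),g_i\rangle|=|\langle Y(x)-Y(y_i),n_i\rangle|\le C|u_i|.$$
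Since $g=(g_1-f(x)g_0)/u_0$, it follows that
$$\langle E(x),g\rangle=f(x)\log|f(x)|+\mathcal O(|f(x)|),\qquad\sigma(x,g)\le C|f(x)|.$$
Lemma 6 with $w=-\alpha g$ now gives (5). ∎

## 3 Proofs of the Stability and Complexity Results

By (4), $V$ is coercive and bounded below. Put $F=e^{C_0}$ and $\bar\beta=e^{-4C_0}$. If $f(x^j)\ge F$ and $g^j\ne0$, then (5) gives
$$V(x^{j+1})-V(x^j)\le\beta_j^2\big(\tfrac12\log\beta_j+C_0\big).\tag{12}$$
For $\beta_j\le\bar\beta$, the right-hand side is at most $-\frac14\beta_j^2\log(1/\beta_j)$.

### 3.1 Proof of Theorem 2

Choose $R$ such that $\|x\|\le R$ whenever $f(x)<F$. Fix $k$; we may assume that $g^j\neq0$ for all $j<k$. Let $m\le k$ be the smallest index such that $f(x^j)\ge F$ for all $m\le j<k$, and define $B\ge0$ by
$$B^2=\|x^m\|^2+\sum_{m\le j<k:\ \beta_j>\bar\beta}\beta_j^2.$$
Suppose that $r=\|x^k\|>B$. Then $\|x^m\|$ and all the step lengths in this sum are less than $r$. Hence (4) and (12) give
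$$r^2\big(\tfrac12\log r-C_0\big)\le V(x^k)\le B^2\big(\tfrac12\log r+C_0\big).$$
The ratio of the two brackets tends to $1$ as $r\to\infty$. In all cases, therefore, $\|x^k\|^2\le(1+\varepsilon)B^2+C_\varepsilon$.

If $m=0$, this is (6). Otherwise $f(x^{m-1})<F$, so
$$\|x^m\|^2\le(R+\beta_{m-1})^2\le(1+\varepsilon)\beta_{m-1}^2+(1+1/\varepsilon)R^2.$$
Either $\beta_{m-1}\le\bar\beta$, or $\beta_{m-1}^2$ is a term of the sum in (6) that is not among the steps counted in $B^2$. Adjusting $\varepsilon$ completes the proof. ∎

### 3.2 Proof of Theorem 3

We use the continuous-time version of (1); compare [12]. Let $G(x)$ be the closed unit ball if $x$ is critical, and let $G(x)=\operatorname{conv}\{g/\|g\|:g\in\partial f(x)\}$ otherwise. This map is bounded, with closed graph and nonempty convex values.

Let $\gamma$ solve $\gamma'\in-G(\gamma)$ in a region where the subgradients are bounded by $\mathsf L$. At a noncritical point, each element of $G(x)$ has the form $tg$ with $g\in\partial f(x)$ and $t\ge1/\mathsf L$. At a critical point, we may take $g=0$ in Fact 1(c). Hence
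$$(f\circ\gamma)'\le-\operatorname{dist}(0,\partial f(\gamma))^2/\mathsf L\qquad\text{almost everywhere}.\tag{13}$$

Subtract a constant so that $f_-=0$, and apply Theorem 1 to the resulting function. Take $\beta\le\bar\beta$ and put $\Delta=\frac14\beta^2\log(1/\beta)$.

*Step 1: large values.* Suppose that $f_+=\infty$. By (12), $V$ decreases by at least $\Delta$ per step while $f>F$. The method therefore reaches $\{f\le F\}$ within $(V(x^0)-\inf V)/\Delta$ steps, which by (4) is within the claimed bound. Restarting there, we may assume that $f_+<\infty$. By Theorem 2, all iterates then lie in a closed ball $\mathcal B$ independent of $x^0$ and $\beta$. Let $\mathsf L\ge1$ bound the subgradients on $\mathcal B$.

*Step 2: intermediate values.* Put $\delta=\min\{f_+,e^{-2C_0}\}$. Let $\eta>0$ be a lower bound for $\operatorname{dist}(0,\partial f)$ on the compact set $\{\delta\le f\le f_+\}$. Set $H=\mathsf Lf_+/\eta^2$ and $n=\lceil H/\beta\rceil$. We claim that, for all sufficiently small $\beta$ and all such trajectories,
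$$f(x^k)\le f_+\quad\Longrightarrow\quad f(x^j)\le\delta\ \text{ for }k+n\le j\le k+2n.$$

If not, take violating pieces of trajectories with $\beta\to0$ and interpolate them linearly with time step $\beta$. By the Arzelà–Ascoli theorem and the convergence theorem for differential inclusions [21], a subsequence converges to a solution $\gamma$ of $\gamma'\in-G(\gamma)$ in $\mathcal B$. It satisfies $f(\gamma(0))\le f_+$ and $f(\gamma(s))\ge\delta$ for some $s\in[H,2H]$. By (13), $\gamma$ stays in $\{\delta\le f\le f_+\}$ on $[0,s]$. Then (13) gives $f(\gamma(s))\le f_+-s\eta^2/\mathsf L\le0$, a contradiction.

Applying the claim with $k=0,n,2n,\dots$ shows that $f(x^j)\le\delta$ for all $j\ge n$.

*Step 3: small values.* Assume also that $\beta\le(4\mathsf L)^{-2}$, and suppose that $u=f(x^j)$ lies in $[4\mathsf L\beta,\delta]$. The function $u\log(1/u)$ is increasing on $(0,\delta]$, so $u\log(1/u)\ge2\mathsf L\beta\log(1/\beta)$. The *lower* bound in (5) gives
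$$\begin{aligned}V(x^{j+1})-V(x^j)&\ge\alpha_ju\Big(\log\frac1u-C_0\Big)-\beta^2\Big(\frac12\log\frac1\beta+C_0\Big)\\&\ge\frac{\beta}{2\mathsf L}\,u\log\frac1u-\frac34\beta^2\log\frac1\beta\ \ge\ \Delta.\end{aligned}$$
Since $V$ is bounded on $\mathcal B$, this can hold for only $\mathcal O(1/\Delta)$ consecutive steps. Also $n=\mathcal O(1/\Delta)$. Hence $f(x^j)\le4\mathsf L\beta$ for some $j=\mathcal O(1/\Delta)$. ∎

The power $\beta^{-2}$ cannot be lowered uniformly over semialgebraic functions. Take $f(s,t)=|s|^q+|t|$ with an integer $q>2$, start from $(1,1)$, and select subgradients with second entry $\pm1$. Then $|s_{k+1}-s_k|\le q\beta|s_k|^{q-1}$. For small $\beta$, reducing $|s_k|$ from $2(C\beta)^{1/q}$ to $(C\beta)^{1/q}$ thus takes $\Omega(\beta^{-2+2/q})$ steps.

## 4 Convergence Results with Diminishing Step Lengths

### 4.1 Convergence Without a Boundedness Assumption

The following is the semialgebraic counterpart of Shor's theorem [2, Theorem 2.2].

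**Corollary 1.** *Let $f$ be as in Theorem 2. If $\beta_k\to0$ and $\sum_k\beta_k=\infty$, then from every initial point the iterates are bounded, $f(x^k)$ converges, and every accumulation point is critical.*

*Proof.* Theorem 2 gives boundedness. Since $x^{k+1}\in x^k-\beta_kG(x^k)$, the limit set is internally chain transitive for $\gamma'\in-G(\gamma)$ [6, Proposition 1.3 and Theorem 3.6]. By (13), $f$ is a Lyapunov function for the critical set, on which it takes finitely many values. By [6, Proposition 3.27], the limit set therefore consists of critical points and $f$ is constant on it. ∎

The argument also reaches factorized problems, which are not coercive.

**Corollary 2.** *Let $f(W_1,\dots,W_n)=h(W_n\cdots W_1)$, where the $W_i$ are matrices and $h$ is locally Lipschitz, semialgebraic and coercive. If $\sum_k\beta_k^2<\infty$, then the iterates of $\mathsf{SubGrad}$ are bounded from every initial point.*

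*Proof.* The proof of Theorem 2 used coercivity only to bound the iterates at which $f<F$. To bound these, we use the balancing identities of linear networks [22].

The function $f$ is invariant under $(W_i,W_{i+1})\mapsto(AW_i,W_{i+1}A^{-1})$. Hence every gradient $(G_1,\dots,G_n)$, and so every Clarke subgradient, satisfies $G_iW_i^\top=W_{i+1}^\top G_{i+1}$. Consequently, the $k$-th step changes $D_i=W_iW_i^\top-W_{i+1}^\top W_{i+1}$ by at most $\beta_k^2$ in Frobenius norm, and the $D_i$ stay bounded.

Suppose that the iterates with $f<F$ are unbounded. Their products are bounded because $h$ is coercive. After normalization, a subsequence converges to a nonzero tuple with all $D_i=0$ and with product $\Pi=0$. But $D_i=0$ implies that $\Pi^\top\Pi=(W_1^\top W_1)^n$ and that all factors have the same Frobenius norm. All factors then vanish, a contradiction. ∎

### 4.2 Necessity of the Assumptions

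**Proposition 1.** *(a) If $\beta_k\to0$ and $\sum_k\beta_k^2=\infty$, there is a coercive function on $\mathbb R$ with Lipschitz derivative on which $\mathsf{SubGrad}$ tends to infinity from $x^0=0$.*

*(b) There are a coercive polynomial on $\mathbb R^2$, an initial point, and step lengths $\beta_k\to2$ for which $\mathsf{SubGrad}$ tends to infinity.*

By (a), square summability cannot be relaxed in the weakly convex result of [1], so Theorem 2 depends on the semialgebraic structure. By (b), "small" cannot be replaced by "bounded".

*Proof.* (a) Let $t_k=\sum_{j<k}\beta_j$, so that $t_k\to\infty$, and put $\beta_{-1}=\beta_0$. Define $f'$ on $[0,\infty)$ by linear interpolation of the values
$$f'(t_k)=-\tfrac12\min\{\beta_{k-1},\beta_k\},\qquad f'(t_k+\beta_k/2)=\beta_k.$$
For $t<0$, set $f'(t)=f'(0)+t$. Then $f'$ is $3$-Lipschitz. Moreover, $f(t_{k+1})-f(t_k)\ge\beta_k^2/4$, and $f\ge f(t_k)-\beta_k^2/2$ on $[t_k,t_{k+1}]$. Hence $f$ is coercive. Since $f'(t_k)<0$, we have $x^k=t_k$.

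(b) Put $Q=s^2t^2-s^2+1$ and
$$f(s,t)=s^2+t^2+(1+s^2Q)^2.$$
For $s\ge2$, the set $\{Q=0\}$ has two branches $t=\pm h(s)$, where $h(s)=\sqrt{1-s^{-2}}$. On them, $\nabla f=2\big(-s,(1+2s^4)t\big)$. The step direction at $(s,\pm h(s))$ is therefore $(\mu,\mp1)$, where
$$\mu=\frac{s}{(1+2s^4)h(s)}>0.$$
Since $h$ is increasing and less than $1$, this ray meets the opposite branch after a vertical displacement $a\in[2h(s),2]$.

Start at $(2,h(2))$ and always use the step length $a\sqrt{1+\mu^2}$. The iterates alternate between the branches, and $s_{k+1}\ge s_k+2s_k/(1+2s_k^4)$. Hence $s_k\to\infty$ and $\beta_k\to2$. ∎

## 5 Applications to the Truncated Method and Polyak's Method

Suppose that $f\ge0$. The truncated subgradient method ($\mathsf{TSM}$) of Asi and Duchi [5] is
$$x^{k+1}=x^k-\hat\alpha_kg^k,\qquad\hat\alpha_k=\min\Big\{\alpha_k,\frac{f(x^k)}{\|g^k\|^2}\Big\}.$$
The step sizes $\alpha_k>0$ may depend on the iterates. Taking them large enough gives Polyak's method [23] with target value $0$.

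In [1], $\mathsf{TSM}$ receives the same guarantees as $\mathsf{SubGrad}$, and its greater robustness is mentioned as an experimental finding. Together with Proposition 1(b), the next theorem proves such a separation.

**Theorem 4** (stability of $\mathsf{TSM}$). *Let $f\ge0$ be locally Lipschitz, semialgebraic and coercive.*

*(a) If $\sup_k\alpha_k<\infty$ or $\sup_k\alpha_k\|g^k\|<\infty$, then the iterates are bounded from every initial point.*

*(b) Suppose that $f(x)/\sqrt{\|x\|}\to\infty$ as $\|x\|\to\infty$. There is a ball, depending only on $f$, that the iterates visit infinitely often for every initial point and all step sizes with $\sum_k\alpha_k=\infty$. This includes Polyak's method.*

*(c) For $f(x)=(1+x^2)^{1/4}$ on $\mathbb R$, Polyak's method satisfies $|x^k|\to\infty$ from every $x^0\ne0$.*

*Proof.* Let $\hat\beta_k=\hat\alpha_k\|g^k\|$ be the length of the step. Truncation ensures that $\hat\beta_k^2\le\hat\alpha_kf(x^k)$. Writing $\log^+=\max\{\log,0\}$, we obtain from (5) that every nonzero step satisfies
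$$V(x^{k+1})\le V(x^k)-\hat\alpha_kf(x^k)\Big(\log f(x^k)-\tfrac12\log^+\hat\beta_k-2C_0\Big).\tag{14}$$

(a) Either hypothesis gives $\hat\beta_k\le B\big(1+\sqrt{f(x^k)}\big)$ for some constant $B$. The bracket in (14) is therefore nonnegative whenever $f(x^k)$ exceeds some constant $F'$. A step from the bounded set $\{f\le F'\}$ ends in a fixed bounded set $\mathcal D$. Thus $V(x^k)\le\max\{V(x^0),\sup_{\mathcal D}V\}$ for all $k$, and the claim follows because $V$ is coercive.

(b) For large $\|x\|$, we have $\log f(x)-C_0\ge\frac14\log\|x\|>0$, so (5) excludes $0\in\partial f(x)$. Apply (5) with any $g\in\partial f(x)$ and $\alpha=\|x\|/\|g\|$. For large $\|x\|$, this gives
$$\frac{\|x\|f(x)}{\|g\|}\big(\log f(x)-C_0\big)\le V(x)-\inf V+\|x\|^2\big(\tfrac12\log\|x\|+C_0\big)\le2\|x\|^2\log\|x\|.$$
Hence $f(x)/\|g\|\le8\|x\|$, and so $\hat\beta_k\le8\|x^k\|$ when $\|x^k\|$ is large. The bracket in (14) is then at least
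$$\log\frac{f(x^k)}{\sqrt{8\|x^k\|}}-2C_0.$$
By the growth assumption, there is an $R$, depending only on $f$, such that
$$V(x^{k+1})\le V(x^k)-\hat\alpha_k\qquad\text{whenever }\|x^k\|>R.$$
Suppose that $\|x^k\|>R$ for all large $k$. Then $V(x^k)$ is eventually decreasing, so the iterates are bounded and $f(x^k)/\|g^k\|^2$ is eventually bounded away from zero. It follows that $\sum_k\hat\alpha_k=\infty$. This contradicts $\inf V>-\infty$.

(c) Here $x^{k+1}=-x^k-2/x^k$, so $(x^{k+1})^2\ge(x^k)^2+4$. ∎

## 6 Conclusion and Discussion

The basic recursion of the convex subgradient method holds for every locally Lipschitz semialgebraic function once each term is weighted by a logarithm. For coercive objectives, it shows that only long steps can enlarge the region visited by $\mathsf{SubGrad}$. It also gives an $\mathcal O(1/\sqrt T)$ complexity bound, boundedness of $\mathsf{TSM}$ for all bounded step sizes, and the critical growth rate for Polyak's method.

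Our constants come from stratification and resolution of singularities. Unlike those of [1], they are not explicit, and it would be useful to bound $\bar\beta$ for specific model classes. We also do not know whether Theorem 2 holds in o-minimal structures containing the exponential function, where Lipschitz stratifications need not exist [18].
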